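\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\avg}{avg}

\title{Instance-Optimal Best-Arm Identification under Drift\\ by Generalized Neyman Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study determines exact small-gap error exponents for fixed-budget best-arm identification when treatment effects may drift during the experiment. Consider unit-variance Gaussian arms with gaps $\Delta_2\le\dots\le\Delta_K$, and let the differences between the means be perturbed by an unknown amount $\rho<\Delta_2$ on average over time. As $\rho/\Delta_2\to1$, the best exponent of a consistent algorithm, against the worst drift and labeling of the arms, is asymptotically
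\[
\frac{(\Delta_2-\rho)^2}{2H},\qquad H=4+\max_{2\le j\le K}\Big((1+\sqrt{j-1})^2-4\Big)\frac{\Delta_2}{\Delta_j}.
\]
In this regime one algorithm, given only a lower bound on $\Delta_2$, attains the exponent within a factor arbitrarily close to one at all instances simultaneously. Without drift, adapting to unknown gaps is known to cost a factor of order $\log K$. We also find the exact local minimax exponent for unequal and unknown variances, with a finite-sample error bound. It equals the constant that \citet{Kato2024} stated for stationary arms. That statement fails for every $K\ge3$, but becomes true once drift is allowed.
\end{abstract}

\noindent\textbf{Keywords:} best-arm identification, Neyman allocation, non-stationarity, instance optimality

\section{Introduction}
We study fixed-budget best-arm identification \citep[BAI;][]{Audibert2010}, in which a decision-maker divides $T$ observations among $K$ arms and then names the best one. The central question is whether one algorithm can have the best possible error exponent at every instance \citep{Qin2022}. For two Gaussian arms with known variances, the Neyman allocation does \citep{Kaufmann2016}. For three or more stationary arms, no algorithm does \citep{Degenne2023,Goldberger2026}.

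\citet{Kato2024} proposed to recover optimality by letting the gaps be small. His generalized Neyman allocation (GNA) treats the estimated best arm as a common control for all others. He combined it with an inverse-probability-weighted estimator and stated that the result is locally minimax optimal.

We show that GNA is the exact solution of a different problem, the one in which treatment effects may change over time. There it gives more than minimax optimality. Applied to a suitable set of contending arms, it is optimal instance by instance in the small-gap regime, with a complexity in closed form.

Section~\ref{sec:lower} gives the lower bounds, Section~\ref{sec:alg} the algorithms, and Section~\ref{sec:upper} the matching upper bounds. Section~\ref{sec:bern} treats Bernoulli outcomes. Proofs are in the appendices.

\subsection{Problem Setting}
Let $K\ge2$, $[K]=\{1,\dots,K\}$, and let $e_a$ be the $a$th unit vector of $\R^K$. Arm $a$ has a family of distributions $P_{a,x}$ indexed by the mean $x\in\Theta\subseteq\R$. An \emph{environment} is a function $\mu:[0,1]\to\Theta^K$ of bounded variation. It is \emph{stationary} if it is constant.

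In round $t\in[T]$, potential outcomes $Y_{a,t}\sim P_{a,\mu_a(t/T)}$ are drawn independently of the past. The decision-maker chooses $A_t$ from past observations, possibly at random, and sees $Y_t=Y_{A_t,t}$. After round $T$ the decision-maker returns an arm $\widehat a_T$. An algorithm $\pi$ specifies these rules for every $T$.

For $x\in\R^K$, the \emph{margin} of arm $a$ is $m_a(x)=x_a-\max_{b\ne a}x_b$. Note that
\begin{equation}\label{eq:pair}
m_a(x)+m_b(x)\le0\qquad(a\ne b).
\end{equation}
The \emph{average gap} of an environment is
\[
G(\mu)=\max_{a\in[K]}\int_0^1m_a(\mu(s))\,ds .
\]
If $G(\mu)>0$, the maximizer $a^\star(\mu)$ is unique, and it is also the arm with the largest time-averaged mean. In a stationary environment, $G$ is the usual smallest gap. We evaluate algorithms by the error exponent
\[
\Gamma^\pi(\mu)=\liminf_{T\to\infty}-\frac1T\log\PP_\mu\big(\widehat a_T\ne a^\star(\mu)\big).
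\]
As is customary, ``lower bound'' and ``upper bound'' refer to the error probability, so the inequalities for $\Gamma^\pi$ point the other way.

\subsection{Background and Related Work}
\paragraph{Stationary arms.} \citet{Glynn2004} derive the best fixed allocation for a known instance. Its exponent cannot be attained at all instances by one algorithm \citep{Ariu2021,Degenne2023}, already for three arms \citep{Goldberger2026}. Ignorance of the gaps costs a factor of order $\log K$ \citep{Carpentier2016}. \citet{Komiyama2022} characterize minimax exponents as limits of multi-stage games, which are not explicit. \citet{Imbens2025} bound the exponents of elimination designs.

Their bound already contradicts the lower bound in Theorem~2.3 of \citet{Kato2024}, as we explain in Section~\ref{sec:stat}. The proof of the upper bound in \citet{Kato2024} passes from almost sure convergence to a bound on an exponential moment, which is not valid in general. We use neither result. We do take from that paper the allocation, the small-gap viewpoint, and the use of the martingale estimator of \citet{Kato2020}. With equal variances, the allocation is the square-root rule of \citet{Dunnett1955}.

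\paragraph{Non-stationary arms.} The closest work is \citet{Abbasi2018}. They show that an algorithm that remains correct against an adversary has a complexity of order $\max_j j/(\Delta_2\Delta_j)$ on stationary instances, with bounds that match up to logarithmic factors. Our $H/\Delta_2^2$ has this order, and our lower bounds develop their idea of hiding the best arm during an initial phase. \citet{Xiong2023} and \citet{Maynard2026} study non-stationary linear bandits, and \citet{Zierahn2026} study shifting means. \citet{Zhong2021} consider BAI under the corruption model of \citet{Lykouris2018}, of which our drift budget is a variant. To our knowledge, no earlier work gives an exact optimal fixed-budget exponent under drift or corruption for $K\ge3$, whether minimax or instance-wise.

\subsection{Contributions of This Study}
\begin{enumerate}
\item We find the instance-wise complexity of BAI under drift in the small-gap regime, including the constant, and one algorithm that attains it uniformly (Theorem~\ref{thm:main}). This is the main result.
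\item We find the exact local minimax exponent for unequal, unknown variances (Theorem~\ref{thm:minimax}).
\item We prove a finite-sample bound with the optimal constant for bounded outcomes, valid even when their distributions are chosen adaptively in each round (Corollary~\ref{cor:bern}).
\item We show that validity under drift forces a $\sqrt K$ overhead like that of GNA even in stationary environments (Proposition~\ref{prop:stat}).
\end{enumerate}

\section{Worst-case and Instance-wise Lower Bounds}\label{sec:lower}

\subsection{Distribution Class}
We use two models. The instance-wise results concern the \emph{Gaussian model}, in which $P_{a,x}=N(x,1)$ and $\Theta=\R$. The minimax results concern the following class.

\begin{definition}[Mean-parameterized model]\label{def:model}
Each $(P_{a,x})_x$ is a natural exponential family with variance function $\sigma_a^2(x)$. The set $\Theta$ is a compact interval of positive length in the interior of every mean domain. For some $h_0>0$, $\sup_{a,\,x\in\Theta}\E_{P_{a,x}}[e^{h_0Y^2}]<\infty$. The decision-maker knows only $\Theta$ and bounds $0<\underline\sigma\le\sigma_a(x)\le\overline\sigma$.
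\end{definition}

Examples are Bernoulli arms and Gaussian arms with unknown, unequal variances. For $y\in\Theta$ and $r>0$, let $\cP(y,r)$ be the set of environments with $G(\mu)>0$ and $|\mu_a(s)-y|\le r$ for all $a$ and $s$.

An \emph{instance} is a vector $\theta\in\R^K$ with a unique largest coordinate. Its ordered gaps are $0=\Delta_1<\Delta_2\le\dots\le\Delta_K$, and we write $\Delta=\Delta_2$. Let $\spn(x)=\max_ax_a-\min_ax_a$, so that $\spn(\mu(s)-\theta)$ is the largest change in any treatment effect at time $s$. Define
\begin{align*}
\cE(\theta,\rho)&=\Big\{\mu:\ \int_0^1\spn(\mu(s)-\theta')\,ds\le\rho\ \text{ for some permutation $\theta'$ of $\theta$}\Big\},\\
\Gamma^\pi(\theta,\rho)&=\inf_{\mu\in\cE(\theta,\rho)}\Gamma^\pi(\mu)\qquad(0\le\rho<\Delta).
\end{align*}
A trend common to all arms uses none of the budget $\rho$. As in \citet{Audibert2010}, the permutations keep an algorithm from profiting by favoring particular labels.

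\begin{lemma}\label{lem:drift}
(i) If $\int\spn(\mu-\theta)\le\rho<\Delta$, then $a^\star(\mu)$ is the best arm of $\theta$ and $G(\mu)\ge\Delta-\rho$.
(ii) If $G(\mu)>0$ and $\Delta\ge\sup_s\spn(\mu(s))$, then $\int\spn(\mu-\Delta e_{a^\star(\mu)})=\Delta-G(\mu)$.
\end{lemma}

If $\rho\ge\Delta$, the drift can tie the two best arms throughout, and the best arm of $\theta$ is not identifiable. The small-gap regime is therefore the one in which the \emph{net gap} $g=\Delta-\rho$ is small. For any fixed $\rho>0$, however small, this is the regime reached by shrinking $\Delta$.

\subsection{Algorithm Class}
\begin{definition}[Consistent algorithms]
An algorithm is consistent if $\PP_\mu(\widehat a_T=a^\star(\mu))\to1$ for every environment with $G(\mu)>0$. We write $\Pi$ for the class of such algorithms.
\end{definition}

By Lemma~\ref{lem:drift}, this is the same as asking the error to vanish on every $\cE(\theta,\rho)$ with $\rho<\Delta$. An algorithm in $\Pi$ may be tuned to one pair $(\theta,\rho)$, provided it remains consistent at the others.

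\subsection{Worst-case Lower Bound}
For a vector $s\in(0,\infty)^K$ of standard deviations, put
\[
S_b(s)=\Big(\sum_{c\ne b}s_c^2\Big)^{1/2},\qquad L_b(s)=s_b+S_b(s),\qquad C(s)=\max_bL_b(s)^2 .
\]
Let $V(y)=1/(2C(\sigma(y)))$, where $\sigma(y)=(\sigma_a(y))_a$. The constant of \citet{Kato2024} is $V^*=\min_{y\in\Theta}V(y)$.

\begin{theorem}[Worst-case lower bound]\label{thm:lower}
Under Definition~\ref{def:model}, every $\pi\in\Pi$ and $y\in\Theta$ satisfy
\[
\limsup_{r\to0}\ \inf_{\mu\in\cP(y,r)}\frac{\Gamma^\pi(\mu)}{G(\mu)^2}\le V(y).
\]
This remains true if the infimum is restricted to environments that have one change point and in which the same arm is strictly best at all times.
\end{theorem}

\subsection{Instance-wise Lower Bound}
Let $c_j=(1+\sqrt{j-1})^2$, which is the value of $C$ for $j$ arms of unit variance. Define
\begin{equation}\label{eq:H}
H(\theta)=4+\max_{2\le j\le K}(c_j-4)\frac{\Delta_2}{\Delta_j}.
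\end{equation}
It ranges from $4$, the two-armed Neyman constant, to $c_K$, attained when all gaps are equal.

\begin{theorem}[Instance-wise lower bound]\label{thm:instlower}
In the Gaussian model, let $0<\Delta-\rho\le\Delta/K$. Then every $\pi\in\Pi$ satisfies
\[
\Gamma^\pi(\theta,\rho)\le\frac{\Delta}{\rho}\cdot\frac{(\Delta-\rho)^2}{2H(\theta)}.
\]
\end{theorem}

\section{The SGNA and CGNA Algorithms}\label{sec:alg}

\subsection{Allocation Rule: Smoothing the Generalized Neyman Allocation}
The GNA with leader $b$ and standard deviations $s$ is the probability vector
\[
w^{(b)}_b(s)=\frac{s_b}{L_b(s)},\qquad w^{(b)}_c(s)=\frac{s_c^2}{S_b(s)L_b(s)}\quad(c\ne b).
\]
Let $\varphi_s(u,w)=\sum_as_a^2u_a^2/w_a$ be the variance of the contrast $u$ under the allocation $w$. Then
\begin{equation}\label{eq:star}
\varphi_s\big(e_b-e_c,\,w^{(b)}(s)\big)=L_b(s)^2\qquad(c\ne b).
\end{equation}
On the events that determine the exponent, the empirical leader need not be the best arm and need not settle. We therefore mix over leaders, using exponential weights \citep{Auer2002}. The next lemma shows that mixing costs no variance, whichever arm $a$ is best.

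\begin{lemma}[Mixing]\label{lem:mix}
Let $q$ and $w^{(1)},\dots,w^{(K)}$ be positive probability vectors on $[K]$. Fix $a$, and set $p_a=0$ and $p_b=q_b/(1-q_a)$ for $b\ne a$. Then
\[
\varphi_s\Big(e_a-p,\ \sum_\ell q_\ell w^{(\ell)}\Big)\le\sum_{b\ne a}p_b\max\Big\{\varphi_s(e_a-e_b,w^{(a)}),\ \varphi_s(e_a-e_b,w^{(b)})\Big\}.
\]
\end{lemma}

The \emph{smoothed GNA} (SGNA) algorithm has a parameter $\eta>0$ and starts from $Z_0=0\in\R^K$. In round $t$ it computes a center $z_t$ and scales $s_t$ from past data, and draws $A_t$ from
\[
w_t=\sum_bq_{b,t}\,w^{(b)}(s_t),\qquad q_{b,t}=\frac{\exp(\eta Z_{b,t-1})}{\sum_c\exp(\eta Z_{c,t-1})}.
\]
Unless stated otherwise, we make the following choices. We set $\eta=T^{-1/2}$. The center $z_t$ is the average of $Y_1,\dots,Y_{t-1}$, projected onto $\Theta$. The value $s_{a,t}^2$ is
\[
\frac1{t-1}\sum_{u<t}\frac{\mathbf 1[A_u=a]Y_u^2}{w_{a,u}}-z_t^2,
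\]
projected onto $[\underline\sigma^2,\overline\sigma^2]$. For $t=1$ we use any values in these ranges. All probabilities $w_{a,t}$ are then at least some constant $\underline w>0$.

\subsection{Estimation Rule}
SGNA updates
\[
Z_{a,t}=Z_{a,t-1}+\frac{\mathbf 1[A_t=a](Y_t-z_t)}{w_{a,t}}
\]
and returns an arm maximizing $Z_{a,T}$. The difference $(Z_{a,T}-Z_{b,T})/T$ is an augmented inverse-probability-weighted estimator of the average treatment effect. It is unbiased in every environment.

\subsection{Restricting the Allocation to Contenders}
The \emph{contender GNA} (CGNA) algorithm takes $\varepsilon\in(0,1/3)$ and $\Delta_0>0$ as inputs, and sets $\tau=\varepsilon\Delta_0/K$. It runs $B=\lfloor\sqrt T\rfloor$ waves of $B$ rounds each. Let $x_i\in\R^K$ be the vector of sample means from wave $i$ alone, and define
\[
X_i=\frac1B\sum_{l\le i}x_l,\qquad M_{a,i}=\frac1B\sum_{l\le i}m_a(x_l),\qquad R_i(a,b)=-M_{a,i}-M_{b,i}.
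\]
By \eqref{eq:pair}, $R_i(a,b)$ is nonnegative and nondecreasing in $i$ for $a\neq b$. It is zero exactly when $a$ and $b$ have held the top two places in every wave so far. The \emph{contenders} in wave $i$ are
\[
\cC_i=\{a:\ R_{i-1}(a,b)\le\tau\text{ for some }b\ne a\}.
\]
For $\ell\in\cC_i$, let $w^{\ell,i}$ be the unit-variance GNA on $\cC_i$ with leader $\ell$, extended by zeros. For $\ell\notin\cC_i$, let it be uniform on $[K]$. Set
\[
w_i=(1-\varepsilon)\sum_\ell q_{\ell,i}\,w^{\ell,i}+\frac{\varepsilon}{K}\mathbf 1,\qquad q_{\ell,i}\propto\exp\big(\sqrt B\,X_{\ell,i-1}\big).
\]
In wave $i$, arm $a$ is sampled $\lfloor Bw_{a,i}\rfloor$ times, in an order fixed at the start of the wave. This number is positive once $B\ge K/\varepsilon$. Leftover rounds are ignored.

Among the arms with $M_{a,B}\ge-\tau/2$, CGNA returns one maximizing $X_{a,B}$. If there is no such arm, it returns any arm.

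\section{Upper Bounds and Local Optimality}\label{sec:upper}

\subsection{Worst-case Upper Bound and Local Minimax Optimality}
The following bound allows the conditional distribution of the potential outcomes to depend arbitrarily on the past. We write $\E_{t-1}$ for the conditional expectation and $\mu_t$ for the vector of conditional means.

\begin{lemma}[Finite-sample bound]\label{lem:finite}
Run SGNA with any predictable $z_t,s_t$ such that all $w_{b,t}\ge\underline w$. For $h>0$, let
\[
D_t=C(s_t)\max_b\frac{\E_{t-1}\big[(Y_{b,t}-z_t)^2e^{h|Y_{b,t}-z_t|}\big]}{s_{b,t}^2},
\]
assumed finite. For every arm $a$, all $G,D>0$, and $2\eta\le\lambda\le h\underline w$,
\begin{multline*}
\PP\Big(\widehat a_T\ne a,\ \ \frac1T\sum_tm_a(\mu_t)\ge G,\ \ \frac1T\sum_tD_t\le D\Big)\\
\le\exp\Big(-T\lambda G+\frac{TD\lambda(\lambda+\eta)}2+\frac{\lambda\log K}{\eta}\Big).
\end{multline*}
\end{lemma}

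\begin{theorem}[Local minimax optimality]\label{thm:minimax}
Under Definition~\ref{def:model}, SGNA is consistent, and for every $y\in\Theta$,
\[
\lim_{r\to0}\ \inf_{\mu\in\cP(y,r)}\frac{\Gamma^{\mathrm{SGNA}}(\mu)}{G(\mu)^2}
=\sup_{\pi\in\Pi}\ \lim_{r\to0}\ \inf_{\mu\in\cP(y,r)}\frac{\Gamma^{\pi}(\mu)}{G(\mu)^2}=V(y).
\]
\end{theorem}

The limits exist because the infima are monotone in $r$. At the least favorable level $y$, the common value is $V^*$.

\subsection{Instance-wise Optimality}
Let $\Gamma^*(\theta,\rho)=\sup_{\pi\in\Pi}\Gamma^\pi(\theta,\rho)$. This is the exponent available to a consistent algorithm designed with knowledge of all the gaps and of $\rho$.

\begin{theorem}[Instance-wise optimality]\label{thm:main}
In the Gaussian model, CGNA is consistent. For every instance $\theta$ and drift level $\rho$ with
\begin{equation}\label{eq:region}
\Delta\ge\Delta_0,\qquad0<\Delta-\rho\le g_0:=\frac{\Delta_0}{17}\Big(\frac\varepsilon K\Big)^{3/2},
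\end{equation}
it satisfies
\[
\Gamma^{\mathrm{CGNA}}(\theta,\rho)\ \ge\ \frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{(\Delta-\rho)^2}{2H(\theta)}\ \ge\ (1-3\varepsilon)\,\Gamma^*(\theta,\rho).
\]
Consequently, for fixed $K$ and uniformly in $\theta$,
\[
\Gamma^*(\theta,\rho)=(1+o(1))\frac{(\Delta-\rho)^2}{2H(\theta)}\qquad\text{as }\rho/\Delta\uparrow1 .
\]
Consistency and the first inequality hold for all outcomes whose noise is $1$-sub-Gaussian.
\end{theorem}

There is no condition on $\Delta_3,\dots,\Delta_K$. They may be tied, nearly tied, or spread over many scales. With equal gaps $H(\theta)=c_K$, so the GNA constant is exact for every fixed $\rho>0$ as $\Delta\downarrow\rho$.

\subsection{Intuitive Explanation}
Suppose that one arm leads and $j-1$ arms are tied behind it. Any of them may rise later, and the decision then rests on its average difference from the leader over the whole experiment. The present period enters that average, and later observations cannot re-estimate it. So the leader must be compared with all $j-1$ arms now. The smallest variance that can be guaranteed for all these comparisons is $c_j$, and GNA attains it.

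To hide the best arm in such a tie, the drift must raise arms by up to $\Delta_j$. A budget $\rho\approx\Delta_2$ sustains this for a fraction $\Delta_2/\Delta_j$ of the experiment. Afterwards only two arms matter, and the variance is $4$. Averaging the two variances and maximizing over $j$ gives \eqref{eq:H}.

\subsection{Stationary Environments}\label{sec:stat}
\begin{proposition}\label{prop:stat}
Consider the Gaussian model with $K\ge3$, and let $N=K+1+\sum_{j=1}^{K-1}1/j$.
\begin{enumerate}
\item[(i)] There is an elimination algorithm with $\Gamma(\mu)\ge G(\mu)^2/(2N)$ in every stationary environment with a unique best arm, and $N<c_K$.
\item[(ii)] For every $\pi\in\Pi$ and $\Delta>0$, some stationary environment $\mu=\Delta e_a$ has
$\Gamma^\pi(\mu)\le\Delta^2/\big(2(K-1+\sqrt{K-1})\big)$.
\end{enumerate}
\end{proposition}

The bound in (i) is a case of the one in \citet{Imbens2025}. Since $V^*=1/(2c_K)$ here, it contradicts Theorem~2.3 of \citet{Kato2024} when the two gap bounds in that theorem have ratio tending to one. Part (ii) shows that for large $K$ this gain requires giving up consistency under drift. Within $\Pi$, the excess of the variance constant over $K$ is at least $\sqrt{K-1}-1$. For GNA it is $2\sqrt{K-1}$, and for elimination it is of order $\log K$.

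\section{BAI with Bernoulli Bandits}\label{sec:bern}
For binary outcomes, as in \citet{Kasy2021}, the least favorable level is $1/2$ and $V(1/2)=2/c_K$. Neither the center nor the scales need to be estimated.

\begin{corollary}\label{cor:bern}
Let the outcomes lie in $[0,1]$, with conditional distributions that may depend arbitrarily on the past. Suppose that $T^{-1}\sum_tm_a(\mu_t)\ge G>0$ almost surely. Run SGNA with $z_t=s_{b,t}=1/2$ and $\eta=\sqrt{8\log K/(c_KT)}$. Then for every $T$,
\[
\PP(\widehat a_T\ne a)\le\exp\bigg(-\frac{2e^{-2G}\,TG^2}{c_K}+G\sqrt{\frac{8T\log K}{c_K}}\bigg).
\]
\end{corollary}

By Theorem~\ref{thm:lower}, the constant $2/c_K$ cannot be improved. The instance-wise result also carries over when all gaps are small.

\begin{corollary}\label{cor:berninst}
Consider Bernoulli arms with $\Theta\supseteq[1/4,3/4]$. Suppose that $\Delta_K\le1/4$ and \eqref{eq:region} holds. Run CGNA on the outcomes $2Y_t$ with inputs $\varepsilon$ and $2\Delta_0$. Then
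\[
\Gamma^{\mathrm{CGNA}}(\theta,\rho)\ge\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{2(\Delta-\rho)^2}{H(\theta)}\ge(1-3\varepsilon)(1-4\Delta_K^2)\,\Gamma^*(\theta,\rho).
\]
\end{corollary}

\section{Conclusion}
When treatment effects may drift, fixed-budget BAI has an explicit complexity in the small-gap regime. Generalized Neyman allocation on the contending arms attains it at all instances at once, and the same allocation on all arms is locally minimax for arbitrary variances.

The instance-wise theorem assumes a common variance and a net gap that is small relative to $\Delta$. It gives an algorithm for each $\varepsilon>0$, and none for $\varepsilon=0$. We have not determined the instance-wise exponent for unequal variances, or the exact exponents when $\rho/\Delta$ stays away from one, which includes the stationary case.

\appendix

\section{Proofs of the Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:drift}}
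If $a$ is the best arm of $\theta$, then $m_a(x)\ge\Delta-\spn(x-\theta)$ for all $x$. Integrating gives (i). If $\Delta\ge\spn(x)$, then coordinate $a$ of $x-\Delta e_a$ is a smallest one, so $\spn(x-\Delta e_a)=\Delta-m_a(x)$. Integrating gives (ii). \qed

\subsection{Change of Measure}
For environments $\nu$ and $\mu$, the divergence between the laws of the experiment is
\[
\mathrm{KL}_T(\nu,\mu)=\sum_{t,a}\PP_\nu(A_t=a)\,\mathrm{KL}\big(P_{a,\nu_a(t/T)},P_{a,\mu_a(t/T)}\big).
\]
The next lemma is the usual argument \citep{Kaufmann2016}.

\begin{lemma}\label{lem:com}
Let $\pi\in\Pi$. Let $(\nu^a,\mu^a)_{a\in J}$ be finitely many pairs of environments with positive average gaps and $a^\star(\nu^a)\ne a^\star(\mu^a)$. If $\min_{a\in J}\mathrm{KL}_T(\nu^a,\mu^a)\le\gamma T+O(1)$, then $\min_{a\in J}\Gamma^\pi(\mu^a)\le\gamma$.
\end{lemma}
\begin{proof}
Some $a$ attains the minimum for infinitely many $T$. Let $F=\{\widehat a_T=a^\star(\nu^a)\}$. Data processing gives
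\[
\mathrm{KL}_T(\nu^a,\mu^a)\ge\PP_{\nu^a}(F)\log\frac1{\PP_{\mu^a}(F)}-\log2 .
\]
By consistency $\PP_{\nu^a}(F)\to1$, and $F$ is an error under $\mu^a$.
\end{proof}

In each application, the environments $\nu^a$ agree on an initial phase. The expected number $N_c$ of samples of arm $c$ in that phase under $\nu^a$ therefore does not depend on $a$.

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\sigma_c=\sigma_c(y)$. In a natural exponential family,
\[
\mathrm{KL}(P_{c,x},P_{c,x'})=\int_x^{x'}\frac{v-x}{\sigma_c^2(v)}\,dv .
\]
For $x,x'\in\Theta$ within $r$ of $y$, this is at most $\kappa(r)(x-x')^2/(2\sigma_c^2)$, where $\kappa(r)\to1$ as $r\to0$.

Choose $b$ maximizing $L_b(\sigma)$, and put $S=S_b(\sigma)$, $L=L_b(\sigma)$ and $D=\sigma_b+S/2$. Fix $\delta\in(0,1/2)$ and an interior point $y'$ of $\Theta$ with $|y'-y|<r$. For $a\ne b$, define
\begin{align*}
\nu^a&=y'\mathbf 1+\lambda De_b,\qquad \mu^a=\nu^a+\lambda Se_a-\lambda\sigma_be_b&&\text{on }[0,1-\delta],\\
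\nu^a&=\mu^a=y'\mathbf 1+\lambda\frac{(1-2\delta)D}{\delta}e_a&&\text{on }(1-\delta,1].
\end{align*}
For small $\lambda>0$, all these means lie in $\Theta$ and within $r$ of $y$.

We have $\int m_b(\nu^a)=\lambda\delta D>0$, so $a^\star(\nu^a)=b$. Under $\mu^a$, arm $a$ is strictly best at all times, with margin $\lambda S/2$ in the first phase. Hence
\[
G(\mu^a)=\lambda\big((1-\delta)S/2+(1-2\delta)D\big)\ge(1-2\delta)\lambda L .
\]
An arm $a\ne b$ minimizing $N_a/\sigma_a^2$ satisfies $S^2N_a/\sigma_a^2\le\sum_{c\ne b}N_c$. For this arm,
\[
\mathrm{KL}_T(\nu^a,\mu^a)\le\frac{\kappa(r)\lambda^2}2\Big(N_b+\frac{S^2N_a}{\sigma_a^2}\Big)\le\frac{\kappa(r)\lambda^2T}2 .
\]
By Lemma~\ref{lem:com}, some $a$ has $\Gamma^\pi(\mu^a)/G(\mu^a)^2\le\kappa(r)/(2(1-2\delta)^2L^2)$. Let $\delta\to0$ and then $r\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:instlower}}\label{app:instlower}
Order the arms so that $\theta_k=\theta_1-\Delta_k$. Let $j$ attain the maximum in \eqref{eq:H}, and put
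\[
g=\Delta-\rho,\qquad u=\sqrt{j-1},\qquad s=\rho/\Delta_j,\qquad h=sc_j+4(1-s).
\]
Then $h\ge4$ and $h\ge(\rho/\Delta)H(\theta)$. Let $J=[j]\setminus\{2\}$, which has $u^2$ elements. Take $\lambda\in(g/h,g/2]$. Since $u(1+u)\le2(K-1)$ and $g\le\Delta/K$,
\begin{equation}\label{eq:lam}
2\lambda\le\lambda(1+u)\le\lambda u(1+u)\le\Delta .
\end{equation}
Let $\ell=\theta_1-\lambda u(1+u)$, so that $\ell\ge\theta_2$. Define two environments as follows.
\[
\begin{array}{l|cccc}
&\text{arm }1&\text{arm }2&\text{arms }3\le k\le j&\text{arms }k>j\\\hline
\mu\text{ on }[0,s]&\theta_1&\theta_2+\Delta_j&\ell&\theta_k\\
\nu\text{ on }[0,s]&\ell&\theta_2+\Delta_j+\lambda(1+u)&\ell&\theta_k\\\hline
\mu\text{ on }(s,1]&\theta_1&\theta_2&\theta_k&\theta_k\\
\nu\text{ on }(s,1]&\theta_1-2\lambda&\theta_2+2\lambda&\theta_k&\theta_k
\end{array}
\]
In the first phase, every coordinate of $\mu-\theta$ lies in $[0,\Delta_j]$. Thus $\int\spn(\mu-\theta)\le s\Delta_j=\rho$ and $a^\star(\mu)=1$.

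By \eqref{eq:lam}, the margin of arm $2$ under $\nu$ is $\Delta_j-\Delta+\lambda c_j$ in the first phase and $4\lambda-\Delta$ in the second. Its integral is $\lambda h-g>0$, so $a^\star(\nu)=2$.

For $a\in J$, obtain $(\nu^a,\mu^a)$ from $(\nu,\mu)$ by exchanging arms $1$ and $a$. Then $\mu^a\in\cE(\theta,\rho)$, and all the $\nu^a$ agree on $[0,s]$. An arm $a\in J$ minimizing $N_a$ has $N_2+u^2N_a\le sT$. For this arm,
\[
\mathrm{KL}_T(\nu^a,\mu^a)\le\frac{\lambda^2c_j}2\big(N_2+u^2N_a\big)+2\lambda^2\big((1-s)T+1\big)\le\frac{\lambda^2hT}2+2\lambda^2 .
\]
Lemma~\ref{lem:com} gives $\Gamma^\pi(\theta,\rho)\le\lambda^2h/2$. Letting $\lambda\downarrow g/h$ gives $\Gamma^\pi(\theta,\rho)\le g^2/(2h)$, which implies the claim. \qed

\section{Proof of Theorem~\ref{thm:minimax}}

\subsection{Proof of Lemma~\ref{lem:mix}}
The function $\varphi_s$ is jointly convex, since $(u,w)\mapsto u^2/w$ is convex for $w>0$. Apply Jensen's inequality to the identity
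\[
\Big(e_a-p,\ \sum_\ell q_\ell w^{(\ell)}\Big)=\sum_{b\ne a}p_b\Big[q_a\big(e_a-e_b,\ w^{(a)}\big)+(1-q_a)\big(e_a-e_b,\ w^{(b)}\big)\Big].
\]
This gives the bound. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}
Let $n=\lambda/\eta\ge2$ and
\[
U_t=\Big(\sum_{b\ne a}e^{\eta(Z_{b,t}-Z_{a,t})}\Big)^{n}.
\]
Then $U_0\le K^{n}$, and $\widehat a_T\ne a$ implies $U_T\ge1$.

Fix $t$. Put $p_b=q_{b,t}/(1-q_{a,t})$ for $b\ne a$, $p_a=0$, and $\xi=(Y_t-z_t)/w_{A_t,t}$. If $A_t=a$, then
\[
U_t/U_{t-1}=e^{-\lambda\xi}\le1-\lambda\xi+\tfrac12\lambda^2\xi^2e^{\lambda|\xi|}.
\]
If $A_t=b\ne a$, then $U_t/U_{t-1}=\psi(\xi)$, where $\psi=v^n$ and $v(\xi)=1-p_b+p_be^{\eta\xi}\le e^{\eta|\xi|}$. We have $\psi(0)=1$, $\psi'(0)=\lambda p_b$, and
\[
\psi''(\xi)=n(n-1)\eta^2p_b^2e^{2\eta\xi}v^{n-2}+n\eta^2p_be^{\eta\xi}v^{n-1}\le(\lambda^2p_b^2+\lambda\eta p_b)e^{\lambda|\xi|}.
\]
Hence $\psi(\xi)\le1+\lambda p_b\xi+\frac12(\lambda^2p_b^2+\lambda\eta p_b)\xi^2e^{\lambda|\xi|}$.

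Take conditional expectations and use $\lambda|\xi|\le h|Y_t-z_t|$. The center $z_t$ cancels in the linear term, and we obtain
\[
\E_{t-1}\Big[\frac{U_t}{U_{t-1}}\Big]\le1-\lambda\langle e_a-p,\mu_t\rangle+\frac{D_t}{2C(s_t)}\Big(\lambda^2\varphi_{s_t}(e_a-p,w_t)+\lambda\eta\sum_{b\ne a}p_b\frac{s_{b,t}^2}{w_{b,t}}\Big).
\]
Here $\langle e_a-p,\mu_t\rangle\ge m_a(\mu_t)$. Lemma~\ref{lem:mix} and \eqref{eq:star} give $\varphi_{s_t}(e_a-p,w_t)\le C(s_t)$. Equation \eqref{eq:star} also gives $w^{(\ell)}_b(s_t)\ge s_{b,t}^2/C(s_t)$ for all $\ell$ and $b$, so $s_{b,t}^2/w_{b,t}\le C(s_t)$. Using $1+x\le e^x$, we conclude that
\[
U_t\exp\Big(\sum_{u\le t}\big(\lambda m_a(\mu_u)-\tfrac12D_u\lambda(\lambda+\eta)\big)\Big)
\]
is a nonnegative supermartingale. Markov's inequality at time $T$ proves the lemma. \qed

\subsection{Completion of the Proof}
Bounded variation gives $T^{-1}\sum_tm_{a^\star(\mu)}(\mu(t/T))\to G(\mu)$. For $h\le1$, Definition~\ref{def:model} and the projections give $D_t\le\overline D$ for a constant $\overline D$. Lemma~\ref{lem:finite} with $h=1$, $D=\overline D$ and a small fixed $\lambda$ shows that $\Gamma^{\mathrm{SGNA}}(\mu)>0$ whenever $G(\mu)>0$. So SGNA is consistent.

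Fix $y$ and $\epsilon\in(0,1)$. Uniformly in $x,z\in\Theta$,
\[
\E_{P_{b,x}}\big[(Y-z)^2e^{h|Y-z|}\big]=\sigma_b^2(x)+(x-z)^2+O(h).
\]
Hence there are $h,\delta\in(0,1)$ such that $D_t\le C(\sigma(y))+\epsilon$ whenever $\mu\in\cP(y,\delta)$ and
\begin{equation}\label{eq:good}
|z_t-y|\le\delta,\qquad\max_b|s_{b,t}-\sigma_b(y)|\le\delta .
\end{equation}

Consider the summands $Y_u$ and $\mathbf 1[A_u=b]Y_u^2/w_{b,u}$ that define the estimates. As $r\to0$, their conditional means tend to $y$ and $\sigma_b^2(y)+y^2$, uniformly over $\cP(y,r)$. Their absolute values have a uniformly bounded conditional exponential moment, because $w_{b,u}\ge\underline w$. By the Chernoff bound for martingales, for all small $r$ the probability that \eqref{eq:good} fails in round $t$ is $O(e^{-\alpha t})$. Here $\alpha>0$ does not depend on $r$ or $\mu$.

Sum over $t>\epsilon T$. Outside an event of probability $O(e^{-\alpha\epsilon T})$,
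\[
\frac1T\sum_tD_t\le D:=C(\sigma(y))+\epsilon+\epsilon\overline D .
\]
Take $\lambda=G(\mu)/D$. Since $G(\mu)\le2r$, for small $r$ we have $\lambda\le h\underline w$ and $G(\mu)^2/(2D)\le\alpha\epsilon$. For large $T$ we also have $\lambda\ge2\eta$. Lemma~\ref{lem:finite} gives $\Gamma^{\mathrm{SGNA}}(\mu)\ge G(\mu)^2/(2D)$ on all of $\cP(y,r)$. Let $r\to0$ and then $\epsilon\to0$, and combine with Theorem~\ref{thm:lower}. \qed

\section{Proof of Theorem~\ref{thm:main}}
Let $(\theta,\rho)$ satisfy \eqref{eq:region}, and let $\mu\in\cE(\theta,\rho)$. Label the arms so that $\theta_k=\theta_1-\Delta_k$ and $\int\spn(\mu-\theta)\le\rho$. Put
\[
g=\Delta-\rho,\qquad H=H(\theta),\qquad\zeta=g\sqrt{2K/\varepsilon}.
\]
Condition \eqref{eq:region} gives $\zeta\le\tau/12$. We write $\avg$ for the average over the $B$ waves, and $\varphi$ for $\varphi_s$ with $s=\mathbf 1$. All $o(1)$ terms below are deterministic, though they may depend on $\mu$, $\theta$, $\rho$ and the inputs. We take $T$ large, and we omit the wave index in statements about a single wave.

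\subsection*{Step 1: Reduction to a deterministic statement}
Let $\bar\mu_i$ be the conditional mean of $x_i$ given the earlier waves. Define
\[
\xi_i=x_i-\bar\mu_i,\qquad Q=\avg\sum_aw_{a,i}\xi_{a,i}^2,\qquad n_{a,i}=\lfloor Bw_{a,i}\rfloor .
\]
Given the earlier waves, the variables $\sqrt{n_{a,i}}\,\xi_{a,i}$ are independent and $1$-sub-Gaussian. Such a variable $W$ satisfies $\E e^{sW^2/2}\le(1-s)^{-1/2}$ for $0<s<1$. Hence
\[
\E\exp\Big(\frac s2\sum_{a,i}n_{a,i}\xi_{a,i}^2\Big)\le(1-s)^{-KB/2}=e^{o(T)} .
\]
Since $w_{a,i}\ge\varepsilon/K$, the sum in the exponent is at least $(1-o(1))TQ$. Applying Markov's inequality and letting $s\uparrow1$ gives
\begin{equation}\label{eq:chi}
\PP(Q\ge\gamma)\le\exp(-\gamma T/2+o(T))\qquad\text{for every }\gamma>0 .
\end{equation}
We will show that
\begin{equation}\label{eq:goal}
\widehat a_T\ne1\ \text{ and }\ Q\le g^2\quad\Longrightarrow\quad Q\ge(1-o(1))\frac{1-\varepsilon}{1+\varepsilon}\cdot\frac{g^2}H .
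\end{equation}
As $H\ge4$, \eqref{eq:chi} and \eqref{eq:goal} prove the first inequality of the theorem. In Steps 2 to 5, assume the left side of \eqref{eq:goal}.

\subsection*{Step 2: Structure of an error}
Each $\bar\mu_{a,i}$ is an average of values of $\mu_a$ in wave $i$. The waves cover all but $O(1/B)$ of $[0,1]$, and $\mu$ has bounded variation. Therefore
\begin{equation}\label{eq:riemann}
\avg\spn(\bar\mu_i-\theta)\le\rho+o(1),\qquad\avg m_1(\bar\mu_i)\ge g-o(1).
\end{equation}
By Cauchy--Schwarz, $\spn(\xi_i)^2\le(2K/\varepsilon)\sum_aw_{a,i}\xi_{a,i}^2$, so $\avg\spn(\xi_i)^2\le\zeta^2$. Let $\rho_i=\spn(x_i-\theta)$. Since $\rho<\Delta$, we obtain
\begin{equation}\label{eq:rho}
\avg\rho_i\le\Delta+\zeta,\qquad x_{k,i}-x_{1,i}\le\rho_i-\Delta_k\quad(k\ne1).
\end{equation}
In particular $M_{1,B}\ge-\zeta\ge-\tau/2$, so arm $1$ is eligible to be returned. The returned arm $b\ne1$ thus has $M_{b,B}\ge-\tau/2$ and $X_{b,B}\ge X_{1,B}$. It follows that
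\begin{equation}\label{eq:R}
R_i(1,b)\le R_B(1,b)\le\tau/2+\zeta\le\tau\qquad\text{for all }i .
\end{equation}
So arms $1$ and $b$ are contenders in every wave.

Define $d_i=\rho_i-\Delta-(x_{b,i}-x_{1,i})$. By \eqref{eq:rho} and $X_{b,B}\ge X_{1,B}$,
\begin{equation}\label{eq:d}
d_i\ge0,\qquad\avg d_i\le\zeta,\qquad x_{k,i}\le x_{b,i}+d_i\quad(k\ne1).
\end{equation}

\subsection*{Step 3: The variance in each wave}
Let $k\notin\{1,b\}$, and in a given wave put $y=x_b+d-x_k\ge0$. By \eqref{eq:d},
\[
m_k(x)\ge x_k-\max(x_1,x_k)-y,\qquad\text{while}\qquad m_b(x)\le x_b-\max(x_1,x_k).
\]
Hence $m_k(x)\ge m_b(x)-2y$. Summing over waves and using \eqref{eq:R} and \eqref{eq:d},
\[
R_{i-1}(1,k)\le\tau/2+3\zeta+2(X_{b,i-1}-X_{k,i-1}).
\]
If $k\notin\cC_i$, the left side exceeds $\tau$, so $X_{b,i-1}-X_{k,i-1}>\tau/8$.

Let $p_{1,i}=0$ and $p_{k,i}=q_{k,i}/(1-q_{1,i})$ for $k\ne1$. We have shown that $p_{k,i}\le e^{-\sqrt B\tau/8}$ for $k\notin\cC_i$.

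Put $j_i=|\cC_i|$, and apply Lemma~\ref{lem:mix} to the vectors $(1-\varepsilon)w^{\ell,i}+(\varepsilon/K)\mathbf 1$. For a rival $k\in\cC_i$, the maximum in that lemma is at most $c_{j_i}/(1-\varepsilon)$, by \eqref{eq:star} and $1\in\cC_i$. For any other rival it is at most $2K/\varepsilon$. Therefore
\begin{equation}\label{eq:v}
v_i:=\varphi(e_1-p_i,w_i)\le\frac{c_{j_i}}{1-\varepsilon}+o(1).
\end{equation}

\subsection*{Step 4: The number of contenders}
We claim that
\begin{equation}\label{eq:cont}
\avg c_{j_i}\le(1+\varepsilon)H .
\end{equation}
This is clear for $K=2$. For $K\ge3$, the sets $\cC_i$ decrease from $\cC_1=[K]$. Let $I\le B$ be the last wave with $j_I\ge3$. Define
\begin{equation}\label{eq:u}
u_i=\rho_i+(x_{1,i}-x_{b,i})_+=\Delta+d_i+(x_{b,i}-x_{1,i})_+ .
\end{equation}

First we bound the sum of the $u_i$. Choose $k\in\cC_I\setminus\{1,b\}$ and $k'\ne k$ with $R_{I-1}(k,k')\le\tau$. There are two cases.
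\begin{itemize}
\item If $k'\ne1$, then \eqref{eq:d} shows that $m_k(x)$ and $m_{k'}(x)$ are both at most $x_b+d-x_1$. With \eqref{eq:pair}, this gives $-m_k(x)-m_{k'}(x)\ge(x_1-x_b)_+-d$. We use the first expression in \eqref{eq:u} and the bound on $\avg\rho_i$.
\item If $k'=1$, then $m_1(x)\le x_1-x_b$ and $m_k(x)\le x_k-x_b\le d$. With \eqref{eq:pair}, this gives $-m_k(x)-m_1(x)\ge(x_b-x_1)_+-d$. We use the second expression in \eqref{eq:u}.
\end{itemize}
In either case, summing over $i<I$ yields
\begin{equation}\label{eq:usum}
\frac1B\sum_{i<I}u_i\le\Delta+\tau+2\zeta .
\end{equation}

Next we relate $u_i$ to the gaps of the contenders. For any $k\ne1$, let $f_{k,i}=(\min(x_{1,i},x_{b,i})-x_{k,i})_+$, so that $f_{b,i}=0$. By \eqref{eq:rho},
\[
\Delta_k\le\rho_i+x_{1,i}-x_{k,i}\le u_i+f_{k,i}.
\]
Let $x_{(1)}\ge x_{(2)}$ be the two largest coordinates of $x$. If $f_k>0$, then $m_k(x)=x_k-x_{(1)}$, while every margin is at most $x_{(1)}-x_{(2)}$. So for every $k'\ne k$,
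\[
-m_k(x)-m_{k'}(x)\ge x_{(2)}-x_k\ge f_k .
\]
The outer inequality also holds when $f_k=0$, by \eqref{eq:pair}. Applying the definition of a contender at the last wave in which $k$ is one, we get
\[
\frac1B\sum_{i<B:\ k\in\cC_{i+1}}f_{k,i}\le\tau .
\]
For $i<I$, the set $\cC_{i+1}$ contains an arm $k\ge j_{i+1}$. Hence
\[
\Delta_{j_{i+1}}\le u_i+\sum_{k\in\cC_{i+1}\setminus\{1,b\}}f_{k,i}.
\]
Sum this over $i<I$, add the term for the first wave, and use \eqref{eq:usum}:
\[
\frac1B\sum_{i\le I}\Delta_{j_i}\le\frac{\Delta_K}B+\Delta+\tau+2\zeta+(K-2)\tau\le\Delta+K\tau\le(1+\varepsilon)\Delta .
\]
By \eqref{eq:H}, $c_j-4\le(H-4)\Delta_j/\Delta$ for all $j\ge2$. Also $c_{j_i}=4$ for $i>I$. Thus $\avg c_{j_i}\le4+(1+\varepsilon)(H-4)$, which proves \eqref{eq:cont}.

\subsection*{Step 5: The noise needed for an error}
Let $\beta=\sqrt B$ and $F(z)=z_1-\beta^{-1}\log\sum_{k\ne1}e^{\beta z_k}$. Then $F(0)\ge-\beta^{-1}\log K$, and $F(X_B)\le0$ because $X_{b,B}\ge X_{1,B}$. Hoeffding's lemma for the distribution $p_i$ gives
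\[
F(X_i)-F(X_{i-1})\ge\frac{\langle e_1-p_i,x_i\rangle}B-\frac{\beta\spn(x_i)^2}{8B^2}.
\]
The average of $\spn(x_i)^2$ is bounded, since $\mu$ is bounded and $\avg\spn(\xi_i)^2\le\zeta^2$. Summing over $i$ gives $\avg\langle e_1-p_i,x_i\rangle\le o(1)$. On the other hand, \eqref{eq:riemann} gives $\avg\langle e_1-p_i,\bar\mu_i\rangle\ge g-o(1)$. Subtracting and applying Cauchy--Schwarz,
\[
g-o(1)\le\avg\langle p_i-e_1,\xi_i\rangle\le\sqrt{Q\cdot\avg v_i}.
\]
Together with \eqref{eq:v} and \eqref{eq:cont}, this proves \eqref{eq:goal}.

\subsection*{Step 6: The remaining assertions}
By Lemma~\ref{lem:drift}(ii), an environment with $G(\mu)>0$ belongs to $\cE(\Delta e_1,\Delta-g)$ for all large $\Delta$, with $g=\min(G(\mu),g_0)$. Its exponent is therefore positive, and CGNA is consistent. So far we have used only that the noise is $1$-sub-Gaussian.

Under \eqref{eq:region}, we have $\Delta-\rho\le\Delta/K$ and $\rho/\Delta\ge1-\varepsilon$. The second inequality of the theorem follows from Theorem~\ref{thm:instlower} and $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$.

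Finally, take $\Delta_0=\Delta$. Then \eqref{eq:region} is a condition on $\rho/\Delta$, $\varepsilon$ and $K$ alone. The first inequality and Theorem~\ref{thm:instlower} give the uniform asymptotic formula. \qed

\section{Proofs of Proposition~\ref{prop:stat} and the Corollaries}

\begin{proof}[Proof of Proposition~\ref{prop:stat}]
(i) For $j=K,\dots,2$, sample each of the $j$ remaining arms until it has $n_j=\lfloor Tj/((j-1)N)\rfloor$ observations, and drop the arm with the lowest sample mean. This uses $n_2+\sum_{j=2}^Kn_j\le T$ rounds.

Suppose the best arm is dropped at stage $j$. Then, on the first $n_j$ observations of each arm, its sample mean is at most the average of those of some $j-1$ other arms. For a fixed set of other arms, the difference is Gaussian with mean at least $G(\mu)$ and variance $j/((j-1)n_j)=(1+o(1))N/T$. A union bound over stages and sets gives the exponent. Finally,
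\[
N\le K+2+\log(K-1)<K+2\sqrt{K-1}=c_K .
\]

(ii) Let $u=\sqrt{K-1}$ and $u/(1+u)<s<1$. For $a\ne1$, let $\mu^a\equiv\Delta e_a$. Let $\nu^a=(\Delta/u)e_1$ on $[0,s]$ and $\nu^a=\mu^a$ afterwards. Then $\int m_1(\nu^a)=\Delta(s/u-(1-s))>0$. An arm $a\ne1$ minimizing $N_a$ has
\[
\mathrm{KL}_T(\nu^a,\mu^a)=\frac{\Delta^2}{2u^2}(N_1+u^2N_a)\le\frac{s\Delta^2T}{2u^2}.
\]
Apply Lemma~\ref{lem:com} and let $s\downarrow u/(1+u)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bern}]
Take $\underline w=1/c_K$ and $h=4G$. Since $|Y_{b,t}-1/2|\le1/2$, we have $D_t\le D:=e^{2G}c_K/4$. Put $\lambda=G/D\le h\underline w$. The claimed bound equals $\exp(-TG(\lambda/2-\eta))$, so it is trivial if $\lambda<2\eta$. Otherwise apply Lemma~\ref{lem:finite}, using $D\lambda=G$ and
\[
\frac{\lambda\log K}\eta\le\frac{4G\log K}{c_K\eta}=\frac{TG\eta}2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:berninst}]
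The noise of $2Y_t$ is $1$-sub-Gaussian by Hoeffding's lemma. Theorem~\ref{thm:main}, applied to $(2\theta,2\rho)$, gives the first inequality.

The class $\cE(\theta,\rho)$ is unchanged by adding a constant to $\theta$, so we may take $\theta_1=1/2$ in Appendix~\ref{app:instlower}. By \eqref{eq:lam}, all the means used there lie within $\Delta_K$ of $1/2$. On this range the Bernoulli divergence is at most $4/(1-4\Delta_K^2)$ times the Gaussian one. That proof therefore gives
\[
\Gamma^*(\theta,\rho)\le\frac\Delta\rho\cdot\frac{2(\Delta-\rho)^2}{(1-4\Delta_K^2)H(\theta)},
\]
and the second inequality follows as in Step 6.
\end{proof}

\end{document}
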